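# Know-How That Cannot Be Said: Interpolation and Definability in the Epistemic Logic of Know-How

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Tao gave a complete axiomatization of distributed knowledge, coalition strategies, and coalition know-how. We show that their result cannot be supplemented by an interpolation or a definability theorem. Fix any nonempty finite set of agents. Any two of the three modalities have Craig interpolation, but the three together lack both Craig interpolation and the Beth property. Deciding whether a valid implication has an interpolant is 2EXPTIME-complete, although validity is in EXPTIME. Among modalities invariant under duplication of states and votes, no family of bounded arity restores interpolation. Among those that also ignore the addition of an abstention vote, there is a least expressive extension with interpolation. It adds know-how for coalitions that have non-voting members and lists of conditional goals.

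## 1 Introduction

An agent $a$ must press one of two buttons that control a lamp in another room. She cannot see the lamp. Let $q$ say that the lamp is on. In one building, she knows that the left button leaves the lamp as it is and the right button toggles it. In a second building, one button also leaves the lamp as it is and the other toggles it, but she does not know which is which.

The logic of Naumov and Tao [9, 10] describes such situations with modalities for knowledge ($\mathsf K$), the existence of a strategy ($\mathsf S$), and know-how ($\mathsf H$). In both buildings the agent knows that she can have the lamp on, $\mathsf K_a\mathsf S_a q$, without knowing how, $\neg\mathsf H_a q$. The same goes for $\neg q$. Only in the first building, however, does she know how to *leave the lamp as it is*.

The logic can express this difference with the help of a variable $p$ meaning "the lamp was on a moment ago". The formulae $q\to\mathsf S_\varnothing p$ and $\neg q\to\mathsf S_\varnothing\neg p$ give $p$ this meaning, and the ability in question is $\mathsf H_a(p\leftrightarrow q)$. Since $p$ carries no information of its own, one expects to be able to eliminate it. We show that this is impossible, determine how hard it is to recognize when auxiliary variables can be eliminated, and identify what the language is missing.

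### 1.1 Interpolation and Definability

A logic has Craig interpolation if every valid implication passes through a formula in the variables shared by its two sides. It has the Beth property if a variable that is determined by the other variables can be defined from them. For each fixed nonempty finite set of agents, we prove the following.

- The trimodal logic has neither property. A deterministic system with five states and two votes shows this (Theorem 1).
- The existence of an interpolant is 2EXPTIME-complete, even for valid implications that mention only one agent (Theorem 2). Validity is in EXPTIME, so interpolant existence is strictly harder.
- Each of the three bimodal fragments has interpolation (Theorem 3). The failure therefore comes from the interplay of all three modalities.

The lower bound rests on the following effect. Suppose that two states agree on all formulae in the shared variables, but the agent has a certain know-how in only one of them. This can force a successor to come in two versions that again agree on all such formulae. By repetition, exponentially many states are made to look alike, and together they verify an alternating computation in exponential space.

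### 1.2 Incognito Members and Conditional Goals

The conclusion of [9] proposes to study "incognito" members of a coalition, who share information but do not vote. Interpolation forces such members into the language, together with goals that depend on the current state. For $D\subseteq C$, let
$$\mathsf H^D_C(\alpha_1,\beta_1;\dots;\alpha_n,\beta_n)$$
say that coalition $C$ knows a single way for $D$ to vote that, for each $i$, achieves $\beta_i$ if $\alpha_i$ is true now.

The language with these modalities has interpolation (Theorem 3). It is the least expressive such extension among those whose modalities are unaffected by duplicating states and votes and by allowing abstention (Theorem 4). Unbounded lists cannot be avoided: no family of duplication-invariant modalities of bounded arity restores interpolation (Theorem 5).

### 1.3 Literature Review

The logic of [9, 10] builds on Pauly's coalition logic [13], for which Pattinson and Schröder proved interpolation [12]. Interpolation also holds for S5 with distributed knowledge; see Murai, Liu, and Sano [8]. We know of no earlier result on interpolation or definability for the trimodal logic. Naumov and Tao studied a unary modality for one coalition knowing how another can achieve a goal [11]. Wang studied know-how with one precondition in a multi-step setting [14].

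The closest work on complexity is by Artale, Jung, Mazzullo, Ozaki, and Wolter [1], who proved that interpolant existence is 2EXPTIME-complete for description logics with nominals or role inclusions; see also Jung and Wolter [6]. We borrow two ideas from them: the elimination of sets of types, and the use of equivalent states with different counter values to check a computation. In [1] equivalent states are produced by nominals or role inclusions. Here they are produced by know-how, and the elimination procedure has to track strategies.

Least extensions with interpolation were studied by ten Cate [2] and by ten Cate and Comer [3]. We use their method of trapping an interpolant between two second-order descriptions of one property. Our positive results adapt the bisimulation products of modal logic [7].

### 1.4 Paper Outline

Sections 2 and 3 recall the logic. Section 4 gives the five-state example, and Section 5 collects model-theoretic tools. Sections 6 and 7 prove the lower and upper complexity bounds. Section 8 establishes interpolation for four languages, and Section 9 treats arbitrary invariant extensions. Section 10 concludes.

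## 2 Syntax and Semantics

Fix a nonempty finite set $\mathcal A$ of agents and an agent $a\in\mathcal A$. Subsets of $\mathcal A$ are called coalitions.

**Definition 1.** An *epistemic transition system*, or just *system*, is a tuple $(W,\{\sim_b\}_{b\in\mathcal A},V,M,\pi)$ consisting of

1. a set $W$ of states with an equivalence relation $\sim_b$ for each agent $b$;
2. a nonempty set $V$ of votes;
3. a relation $M\subseteq W\times V^{\mathcal A}\times W$ that gives every pair in $W\times V^{\mathcal A}$ at least one next state;
4. a valuation $\pi$ assigning a set of states to each propositional variable.

A *frame* is a system without the valuation.

We write $w\sim_C v$ if $w\sim_b v$ for all $b\in C$. Thus $\sim_\varnothing$ relates all states. A *profile* of $C$ is an element $s\in V^C$, and it is *full* if $C=\mathcal A$. We write $w\to_s u$ if $(w,s',u)\in M$ for some full profile $s'$ extending $s$. We omit $s$ when it is empty.

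**Definition 2.** For $s\in V^C$, let
$$\mathrm{Out}^{\mathsf S}(w,s)=\{u\mid w\to_s u\},\qquad \mathrm{Out}^{\mathsf H}(w,s)=\{u\mid w\sim_C v\to_s u\text{ for some }v\}.$$

Both sets are nonempty, the first is included in the second, and both can only shrink when $s$ is extended to a larger coalition. The letter $\mathsf O$ always stands for $\mathsf S$ or $\mathsf H$.

Language $\Phi$ is given by
$$\varphi::=p\mid\bot\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K_C\varphi\mid\mathsf S_C\varphi\mid\mathsf H_C\varphi.$$
We take $\bot$ as primitive so that variable-free formulae exist. A *bimodal fragment* omits one of the letters $\mathsf K,\mathsf S,\mathsf H$. Language $\Phi^+$ adds to $\Phi$ the modalities of Section 1.2 for all $D\subseteq C$ and $n\ge1$.

**Definition 3.** Satisfaction is defined as usual for variables and Boolean connectives. In addition,

1. $w\Vdash\mathsf K_C\varphi$ if $v\Vdash\varphi$ for all $v\sim_C w$;
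2. $w\Vdash\mathsf O_C\varphi$ if, for some $s\in V^C$, formula $\varphi$ holds throughout $\mathrm{Out}^{\mathsf O}(w,s)$;
3. $w\Vdash\mathsf H_C^D(\alpha_1,\beta_1;\dots;\alpha_n,\beta_n)$ if there is $s\in V^D$ such that $w\sim_C v\to_s u$ and $v\Vdash\alpha_i$ imply $u\Vdash\beta_i$, for all $v,u,i$.

We abbreviate $\mathsf S_\varnothing$ by $\Box$. Note that $\mathsf H_C\varphi$ is equivalent to $\mathsf H^C_C(\top,\varphi)$. A formula is *valid* if it holds at all states of all systems. A *$\sigma$-formula* is one whose variables belong to the set $\sigma$.

**Definition 4.** An *interpolant* of $\varphi\to\psi$ is a formula $\theta$ in the variables common to $\varphi$ and $\psi$ such that $\varphi\to\theta$ and $\theta\to\psi$ are valid. A language *has interpolation* if each of its valid implications has an interpolant in that language.

**Definition 5.** Let $\sigma$ be a set of variables of $\gamma$, with $p\notin\sigma$.

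1. Formula $\gamma$ defines $p$ *implicitly* from $\sigma$ if any two valuations on one frame that agree on $\sigma$ and make $\gamma$ true everywhere also agree on $p$.
2. It defines $p$ *explicitly* from $\sigma$ if $\mathsf K_\varnothing\gamma\to(p\leftrightarrow\theta)$ is valid for some $\sigma$-formula $\theta$.

The *Beth property* says that the first condition implies the second when $\sigma$ consists of all variables of $\gamma$ other than $p$.

Let primes denote the renaming of the variables outside $\sigma$ to fresh ones. The implication
$$(\mathsf K_\varnothing\gamma\wedge p)\to(\mathsf K_\varnothing\gamma'\to p')\tag{1}$$
is valid exactly when $\gamma$ defines $p$ implicitly from $\sigma$. Its interpolants are exactly the explicit definitions $\theta$.

## 3 Axioms

The proof system of [9] for $\Phi$ has all propositional tautologies and the following axioms.

1. The S5 axioms for each $\mathsf K_C$, and $\mathsf K_C\varphi\to\mathsf K_D\varphi$ for $C\subseteq D$.
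2. Cooperation, for both choices of $\mathsf O$: $\mathsf O_C(\varphi\to\psi)\to(\mathsf O_D\varphi\to\mathsf O_{C\cup D}\psi)$ for disjoint $C,D$.
3. Strategic Negative Introspection: $\neg\mathsf H_C\varphi\to\mathsf K_C\neg\mathsf H_C\varphi$.
4. Strategic Truth: $\mathsf H_C\varphi\to\mathsf S_C\varphi$.
5. Epistemic Determinicity: $\mathsf H_C(\varphi\to\psi)\to(\mathsf K_C\Box\varphi\to\mathsf H_C\psi)$.
6. Empty Coalition: $\mathsf K_\varnothing\varphi\to\mathsf H_\varnothing\varphi$.
7. Nontermination: $\neg\mathsf S_C\bot$.

The rules are Modus Ponens and necessitation for $\mathsf K_C$ and $\mathsf H_C$. We use the next result in Section 7.

**Completeness Theorem** (Naumov and Tao [10])**.** *A formula of $\Phi$ is provable in this system if and only if it is valid.*

## 4 A Five-State Example

**Theorem 1.** *The formula*
$$\gamma=(q\to\Box p)\wedge(\neg q\to\Box\neg p)\wedge\big(p\leftrightarrow\mathsf H_a(p\leftrightarrow q)\big)$$
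*defines $p$ from $\{q\}$ implicitly, but not explicitly in $\Phi$. Hence $\Phi$ has neither the Beth property nor interpolation.*

*Proof.* The first two conjuncts determine $p$ at every state that has a predecessor. The truth set of $\mathsf H_a(p\leftrightarrow q)$ depends only on the values of $p$ and $q$ at such states. So the third conjunct determines $p$ everywhere.

Consider the system below. Every agent has the two classes $\{u_1,u_2\}$ and $\{v_1,v_2,v_3\}$, and only the vote of $a$ counts.

| state | true variables | vote L leads to | vote R leads to |
|---|---|---|---|
| $u_1$ | $p,q$ | $u_1$ | $u_2$ |
| $u_2$ | $p$ | $v_3$ | $v_1$ |
| $v_1$ | $q$ | $u_1$ | $u_2$ |
| $v_2$ | $q$ | $u_2$ | $u_1$ |
| $v_3$ | none | $v_3$ | $v_1$ |

The first two conjuncts of $\gamma$ hold by inspection. Formula $p\leftrightarrow q$ holds exactly at $u_1$ and $v_3$. Vote L achieves it throughout the first class. In the second class, either vote may lead to $u_2$. Thus $\gamma$ holds everywhere.

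Let $Q$ be the truth set of $q$. We claim that every $\{q\}$-formula of $\Phi$ has truth set $\varnothing$, $W$, $Q$, or $W\setminus Q$. These four sets are closed under Boolean operations, and all modalities fix $\varnothing$ and $W$. Let $\varphi$ have truth set $Q$ or $W\setminus Q$.

- $\mathsf K_C\varphi$ is false everywhere, since each class meets both $Q$ and its complement.
- $\mathsf S_C\varphi$ is true everywhere if $a\in C$, and false everywhere otherwise.
- $\mathsf H_C\varphi$ is false everywhere, since from each class each vote can lead both into $Q$ and out of it.

This proves the claim. The truth set of $p$ is not among the four sets. In particular, (1) is valid and has no interpolant. ⊠

## 5 Saturated Systems

A system is a two-sorted first-order structure, with one sort for states and one for votes. Since $\mathcal A$ is finite, Definitions 1 and 3 are first-order. So compactness applies, and every system has an $\omega$-saturated elementary extension [5]. We call $\omega$-saturated systems *saturated*.

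In this section, $\mathcal L$ is $\Phi$, $\Phi^+$, or a bimodal fragment. We write $w\equiv_\sigma w'$ if the two states, possibly of different systems, satisfy the same $\sigma$-formulae of $\mathcal L$.

**Lemma 1.** *Let $\sigma$ be the set of variables common to $\varphi,\psi\in\mathcal L$. Then $\varphi\to\psi$ has no interpolant in $\mathcal L$ if and only if there are states $w_1\equiv_\sigma w_2$ of saturated systems with $w_1\Vdash\varphi$ and $w_2\nVdash\psi$.*

*Proof.* Such states clearly rule out an interpolant. Suppose that there is no interpolant. By compactness, $\neg\psi$ and all $\sigma$-consequences of $\varphi$ hold together at some state $w_2$. By compactness again, $\varphi$ and all $\sigma$-formulae true at $w_2$ hold together at some state $w_1$. Pass to saturated elementary extensions. ⊠

**Lemma 2.** *Let $w\equiv_\sigma w'$ be states of saturated systems with vote sets $V$ and $V'$.*

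1. *If $\mathcal L$ has $\mathsf K$, then for each $v\sim_C w$ there is $v'\sim_C w'$ with $v\equiv_\sigma v'$.*
2. *If $\mathcal L$ has $\mathsf O$, then for each $s\in V^C$ there is $s'\in (V')^C$ such that every state of $\mathrm{Out}^{\mathsf O}(w',s')$ is $\equiv_\sigma$-equivalent to a state of $\mathrm{Out}^{\mathsf O}(w,s)$.*
3. *If $\mathcal L=\Phi^+$ and $D\subseteq C$, then for each $s\in V^D$ there is $s'\in (V')^D$ such that, whenever $w'\sim_C v'\to_{s'}u'$, there are $v\equiv_\sigma v'$ and $u\equiv_\sigma u'$ with $w\sim_C v\to_s u$.*

*Proof.* (1) If a $\sigma$-formula $\theta$ holds at $v$, then $\neg\mathsf K_C\neg\theta$ holds at $w$, and hence at $w'$. Apply saturation.

(2) Let $\Lambda$ be the set of $\sigma$-formulae true throughout $\mathrm{Out}^{\mathsf O}(w,s)$. It is closed under conjunction, and $w'\Vdash\mathsf O_C\theta$ for each $\theta\in\Lambda$. Saturation, applied to a tuple of votes, gives one profile $s'$ such that $\Lambda$ holds throughout $\mathrm{Out}^{\mathsf O}(w',s')$. Take $u'$ in this set. If a $\sigma$-formula $\theta$ holds at $u'$, then $\neg\theta\notin\Lambda$, so $\theta$ holds somewhere in $\mathrm{Out}^{\mathsf O}(w,s)$. By saturation, one state of that set satisfies all such $\theta$.

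(3) Let $\Lambda$ be the set of pairs $(\alpha,\beta)$ of $\sigma$-formulae such that $w\sim_C v\to_s u$ and $v\Vdash\alpha$ always imply $u\Vdash\beta$. Modality $\mathsf H^D_C$ applied to any finite list from $\Lambda$ is true at $w$, and hence at $w'$. Saturation gives one $s'$ that works at $w'$ for all of $\Lambda$. Let $w'\sim_C v'\to_{s'}u'$. If $v'\Vdash\alpha$ and $u'\Vdash\beta$, then $(\alpha,\neg\beta)\notin\Lambda$. So there are $v\Vdash\alpha$ and $u\Vdash\beta$ with $w\sim_C v\to_s u$. By saturation, one pair $v,u$ serves for all such $\alpha,\beta$. ⊠

Part 2 with $\mathsf O=\mathsf S$ and $C=\varnothing$ says that equivalent states have the same successors up to $\equiv_\sigma$.

## 6 The Lower Bound

In this section and the next, $\mathcal L=\Phi$.

### 6.1 Tree Puzzles

**Definition 6.** A *tree puzzle* consists of a propositional formula $\iota$ and finitely many rules $(\alpha_j,k_j,\beta_j)$. Here $\alpha_j,\beta_j$ are propositional formulae, and the *distance* $k_j\ge0$ is written in binary. Let $\sigma_0$ consist of the variables of the puzzle and a distinguished variable $d$. A *solution* assigns a valuation of $\sigma_0$ to every node $g\in\{0,1\}^*$ so that

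1. $\iota$ holds at the root $\varepsilon$;
2. $d$ is true at each node $g1$ and false at each node $g0$;
3. if $\alpha_j$ holds at $g$ and $|h|=k_j$, then $\beta_j$ holds at $gh$.

**Lemma 3.** *Solvability of tree puzzles is 2EXPTIME-hard.*

*Proof.* Every language in 2EXPTIME is accepted by an alternating Turing machine that uses $L=2^n$ cells, where $n\ge 1$ is polynomial in the input length [4]. We may assume that the machine has two transition functions, and that the choice between them is existential at even steps and universal at odd steps, counting from zero. We may also assume that every computation eventually stays in an accepting or a rejecting state. The input is then accepted exactly when the existential player can avoid rejection forever.

A node at depth $iL+j$, where $0\le j<L$, describes cell $j$ at step $i$. Its label holds $j$ in binary, the parity of $i$, a flag for $i=0$, a choice bit, and a window with the contents of cells $j-1,j,j+1$. The content of a cell includes the machine state if the head is there. Cells outside the tape hold a border symbol. Formula $\iota$ initializes $j$, the parity, and the flag.

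Polynomially many rules of polynomial size, with distance 0 or 1, say the following.

- Labels are well formed and show no rejecting state.
- The number $j$, the parity, and the flag are updated correctly.
- Flagged nodes show the initial configuration.
- If $j<L-1$, then the children have the same choice bit, and their windows overlap the current one correctly.
- If $j=0$ and $i$ is odd, then the choice bit equals $d$.

For each window and choice bit, one more rule, with distance $L$, prescribes the new content of the middle cell.

In a solution, every branch spells a computation without rejection, and both choices occur at each universal step. This gives a winning strategy for the existential player. Conversely, a winning strategy gives a solution: along each branch, read the universal choices from the values of $d$ at the first nodes of the odd steps, and write down the resulting computation. ⊠

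### 6.2 The Reduction

Fix a puzzle, and let $N\geq 1$ be one more than its largest distance. Introduce variables $x$ and $p$, a memory variable $r_j$ for each rule, and the bits $c_i$ of a binary counter $c$ large enough to hold $N$. Let $\mathit{inc}_i$ be a propositional formula for bit $i$ of $c+1$. Let $\gamma$ be the conjunction of the following formulae.

- **(G1)** $x\to\Box(c\ne0)$ and $\neg x\to\Box(c=0)$.
- **(G2)** $(x\wedge c<N)\to\big((\mathit{inc}_i\to\Box c_i)\wedge(\neg\mathit{inc}_i\to\Box\neg c_i)\big)$, for each $i$.
- **(G3)** $(c=0)\leftrightarrow\mathsf H_a(\ell\to c=0)$, for each $\ell\in\{d,\neg d\}$.
- **(G4)** $c_i\to\mathsf K_a c_i$ and $r_j\to\mathsf K_a r_j$, for each $i$ and $j$.
- **(G5)** $(c=0\wedge\alpha_j)\to r_j$, $\ (x\wedge r_j)\to\Box r_j$, and $(c=k_j\wedge r_j)\to\beta_j$, for each $j$.
- **(G6)** $p\leftrightarrow(\iota\wedge c=0)$.

Formula $\gamma$ is computable in polynomial time. When it holds everywhere, (G4) makes the counter and the memory variables constant on each $\sim_a$-class. Put $\sigma=\sigma_0\cup\{x\}$.

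**Lemma 4.** *Formula $\gamma$ defines $p$ implicitly from $\sigma$.*

*Proof.* (G1) determines the truth value of $c=0$ at all states with a predecessor. Then (G3) determines it everywhere, and (G6) determines $p$. ⊠

**Lemma 5.** *If the puzzle has a solution, then $\gamma$ does not define $p$ explicitly from $\sigma$.*

*Proof.* Take as states all tuples $(g,k,\xi,e)$ with $g\in\{0,1\}^*$, $0\le k\le N$, and $\xi,e\in\{0,1\}$. For every agent, two states are indistinguishable when they have the same $g$ and $k$.

The votes are 0 and 1, and only the vote $s$ of agent $a$ counts. It leads from $(g,k,\xi,e)$ to $(gi,k',0,0)$, where
$$i=\begin{cases}s&\text{if }k=0\text{ and }\xi=1,\\ s+e\bmod 2&\text{otherwise,}\end{cases}\qquad k'=\begin{cases}\min(k+1,N)&\text{if }\xi=1,\\0&\text{if }\xi=0.\end{cases}$$

At $(g,k,\xi,e)$, evaluate $\sigma_0$ as the solution does at $g$, give $x$ the value $\xi$, and let $c=k$. Make $r_j$ true exactly when $k=N$ or $g$ has an ancestor at distance $k$ that satisfies $\alpha_j$. Define $p$ by (G6).

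Formulae (G1), (G2), (G4), and the first two parts of (G5) hold by construction. The third part of (G5) holds because $k_j<N$ and the solution obeys the rules. Formula $\mathsf H_a(\ell\to c=0)$ says that one vote avoids $\ell$ from both $x$-states of the current class. This is possible if $k=0$. It is impossible if $k>0$, because $e$ takes both values. So (G3) holds as well.

We show by induction that the truth of a $\sigma$-formula depends only on $g$ and $\xi$. Formulae $\mathsf K_\varnothing\varphi$ and $\mathsf H_\varnothing\varphi$ have constant truth values. For the other modalities, consider the pairs $(g,\xi)$ that can be reached.

- If $C\ne\varnothing$, the $\sim_C$-class shows exactly the pairs $(g,0)$ and $(g,1)$.
- From any state, one vote of $a$ leads to the pair $(g0,0)$ and the other to $(g1,0)$.
- If $C\ne\varnothing$, the $\mathsf H$-outcomes of every profile show exactly these two pairs. Both are already reached from the states with $\xi=0$.

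None of this depends on $k$ or $e$. Hence $(\varepsilon,0,0,0)\equiv_\sigma(\varepsilon,1,0,0)$. Variable $p$ is true at the first state and false at the second. ⊠

**Lemma 6.** *If $\gamma$ does not define $p$ explicitly from $\sigma$, then the puzzle has a solution.*

*Proof.* We consider only states of saturated systems in which $\gamma$ holds everywhere. We assign to each node $g$ an $\equiv_\sigma$-class $E_g$ of such states, with two properties.

(a) $E_g$ contains a state with $c\ne0$.

(b) Let $k\le\min(|g|,N)$, and let $g'$ be the ancestor of $g$ at distance $k$. Then $E_g$ contains a state with $c=k$ that satisfies $r_j$ for every $j$ such that $\alpha_j$ holds in $E_{g'}$.

By (G5), any state of $E_g$ with $c=0$ witnesses (b) for $k=0$.

Lemma 1, applied to (1), gives equivalent states that differ on $p$, once the renaming is undone. By (G6), both satisfy $\iota$ and exactly one has $c=0$. Let $E_\varepsilon$ be their class.

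Suppose that $E_g$ is defined, and let $i\in\{0,1\}$. Let $\ell$ be $d$ if $i=1$, and $\neg d$ otherwise. Choose $w,v\in E_g$ with $c=0$ at $w$ and $c\ne0$ at $v$. By (G3), agent $a$ has a vote $s$ such that $\ell\to c=0$ holds throughout $\mathrm{Out}^{\mathsf H}(w,s)$. Let $s'$ be the matching vote at $v$ given by Lemma 2(2). By (G3) at $v$, there are states
$$v\sim_a v'\to_{s'}u\quad\text{with}\quad u\Vdash\ell\wedge c\ne0.$$
By (G1), $v'\Vdash x$. Let $E_{gi}$ be the class of $u$. Then (a) holds.

By the choice of $s'$, state $u$ is equivalent to some $u_0\in\mathrm{Out}^{\mathsf H}(w,s)$. State $u_0$ satisfies $\ell$, and therefore $c=0$. This gives (b) for $k=0$.

Now let $y\in E_g$ witness (b) for some $k<N$. Since $y\equiv_\sigma v$, Lemma 2 gives $y\sim_a y'\to y''$ with $y'\equiv_\sigma v'$ and $y''\equiv_\sigma u$. In particular, $y'\Vdash x$. By (G4), (G2), and (G5), state $y''$ has $c=k+1$ and satisfies every $r_j$ true at $y$. So it witnesses (b) for $gi$ and $k+1$.

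Finally, label each node $g$ by the valuation of $\sigma_0$ in $E_g$. The first two conditions of Definition 6 hold by construction. If $\alpha_j$ holds at $g$ and $|h|=k_j$, then by (b) some state of $E_{gh}$ satisfies $c=k_j\wedge r_j$. By (G5), it satisfies $\beta_j$. ⊠

## 7 The Upper Bound

Fix an implication $\varphi\to\psi$. Let $\sigma$ be the set of common variables, and let $\Sigma$ be the set of subformulae of $\varphi$ and $\psi$.

### 7.1 Mosaics

A *type* is a set $t\subseteq\Sigma$ that respects the Boolean connectives and contains $\chi$ whenever it contains $\mathsf K_C\chi$. A *mosaic* is a nonempty set of types that agree on the variables in $\sigma$.

**Definition 7.** For types $t,t'$ and mosaics $m,m'$, let

1. $t\approx_C t'$ if $t$ and $t'$ contain the same formulae $\mathsf K_D\chi$ and $\mathsf H_D\chi$ with $D\subseteq C$;
2. $t\to t'$ if $t\approx_\varnothing t'$, and $\chi\in t'$ whenever $\mathsf S_\varnothing\chi\in t$ or $\mathsf H_\varnothing\chi\in t$;
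3. $m\approx_C m'$ if $m$ and $m'$ meet the same $\approx_C$-classes of types;
4. $m\to m'$ if $m\approx_\varnothing m'$, and each $t\in m$ has some $t'\in m'$ with $t\to t'$.

Let $\mathfrak M$ be a set of mosaics. Its *points* are the pairs $(t,m)$ with $t\in m\in\mathfrak M$. Relations $\approx_C$ and $\to$ apply to points componentwise. For a point $x$, define the sets of points
$$R^{\mathsf S}_C(x)=\{y\mid x\to y\},\qquad R^{\mathsf H}_C(x)=\{y\mid x\approx_C x'\to y\text{ for some point }x'\}.$$
Let $[\chi]$ be the set of points whose type contains $\chi$. For a set $X$ of points, let $\mathrm{pr}\,X$ be the set of mosaics occurring in $X$. Let $X^\sharp$ be the set of all points whose mosaic is in $\mathrm{pr}\,X$.

The next definition lists the sets that a coalition must be able to enforce. Operation $\sharp$ passes a strategy from one type of a mosaic to the others.

**Definition 8.** Define families $B^{\mathsf O}_C(x)$ and $G^{\mathsf O}_C(x)$, for all points $x=(t,m)$, by recursion on $|C|$, treating $\mathsf H$ before $\mathsf S$. Family $B^{\mathsf O}_C(x)$ consists of the sets $R^{\mathsf O}_C(x)\cap Y$, where $Y$ is one of the following:

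1. the set of all points, or $[\chi]$ with $\mathsf O_C\chi\in t$;
2. $X_1\cap X_2$, where $X_i\in G^{\mathsf O}_{C_i}(x)$ and $C_1,C_2$ partition $C$ into nonempty parts;
3. a member of $G^{\mathsf H}_C(x)$, if $\mathsf O=\mathsf S$.

Then
$$G^{\mathsf O}_C(x)=B^{\mathsf O}_C(x)\cup\{R^{\mathsf O}_C(x)\cap X^\sharp\mid t'\in m,\ X\in B^{\mathsf O}_C(t',m)\}.$$

**Lemma 7.**

1. *If $x\approx_C y$, then $G^{\mathsf H}_C(x)=G^{\mathsf H}_C(y)$.*
2. *Neither the projection of the $\approx_C$-class of $(t,m)$ nor the family $\{\mathrm{pr}\,X\mid X\in G^{\mathsf O}_C(t,m)\}$ depends on $t\in m$.*
3. *$G^{\mathsf O}_\varnothing(x)=\{R^{\mathsf O}_\varnothing(x)\}$.*

*Proof.* (1) Use induction on $|C|$. Relation $\approx_C$ refines $\approx_D$ for $D\subseteq C$. Hence $R^{\mathsf H}_C$ and $B^{\mathsf H}_C$ are constant on $\approx_C$-classes. If $m\approx_C m'$, then each point with mosaic $m$ is $\approx_C$-related to a point with mosaic $m'$, and conversely. So $G^{\mathsf H}_C$ is constant too.

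(2) By Definition 7, the class of $(t,m)$ projects onto $\{m'\in\mathfrak M\mid m\approx_C m'\}$, and its set of successors projects onto $\{m'\in\mathfrak M\mid m\to m'\}$. Thus $\mathrm{pr}\,R^{\mathsf O}_C(t,m)$ does not depend on $t$. It follows that $\mathrm{pr}(R^{\mathsf O}_C(t,m)\cap X^\sharp)=\mathrm{pr}\,X$ for every $X\in B^{\mathsf O}_C(t',m)$. The family in question is therefore $\{\mathrm{pr}\,X\mid t'\in m,\ X\in B^{\mathsf O}_C(t',m)\}$.

(3) For $C=\varnothing$, every set $Y$ in Definition 8 includes $R^{\mathsf O}_\varnothing(x)$. For clause 1 this follows from Definition 7. For clause 3 it follows from the case of $\mathsf H$. By the proof of (2), operation $\sharp$ yields no new set. ⊠

**Definition 9.** A point $x=(t,m)$ is *defective* if one of the following holds:

1. its $\approx_C$-class is included in $[\chi]$ for some $\mathsf K_C\chi\in\Sigma\setminus t$;
2. for some $\mathsf O$ and $C$, a member of $G^{\mathsf O}_C(x)$ is empty, or is included in $[\chi]$ for some $\mathsf O_C\chi\in\Sigma\setminus t$.

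Set $\mathfrak M$ is *good* if it has no defective point. A mosaic is an *obstacle* if it contains types $t_1,t_2$ with $\varphi\in t_1$ and $\psi\notin t_2$.

### 7.2 Elimination

**Lemma 8.** *If a good set contains an obstacle, then $\varphi\to\psi$ has no interpolant.*

*Proof.* Interpret all formulae of $\Phi$ on the points of the good set. A variable is true at $(t,m)$ if it is in $t$. Modality $\mathsf K_C$ is interpreted by $\approx_C$. Formula $\mathsf O_C\chi$ is true at $x$ if $\chi$ is true throughout some member of $G^{\mathsf O}_C(x)$.

By Lemma 7(3), $\Box\chi$ means that $\chi$ is true at all successors. We check that the axioms of Section 3 are true at all points.

- The knowledge axioms hold because the $\approx_C$ are equivalence relations that become finer as $C$ grows.
- Cooperation for two nonempty coalitions follows from clause 2 of Definition 8. If one coalition is empty, it follows from Lemma 7(3), since every member of $G^{\mathsf O}_C(x)$ is included in $R^{\mathsf O}_\varnothing(x)$.
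- Strategic Negative Introspection follows from Lemma 7(1).
- Strategic Truth follows from clause 3 of Definition 8.
- Epistemic Determinicity holds because every member of $G^{\mathsf H}_C(x)$ is included in $R^{\mathsf H}_C(x)$.
- Empty Coalition holds because $\to$ is included in $\approx_\varnothing$.
- Nontermination holds because no member of $G^{\mathsf S}_C(x)$ is empty.

The rules preserve truth at all points, since each family $G^{\mathsf H}_C(x)$ is nonempty. By the Completeness Theorem, every valid formula is true at all points.

By induction, a formula $\chi\in\Sigma$ is true at $(t,m)$ exactly when $\chi\in t$. In the modal cases, membership implies truth by the definitions of a type, of $\approx_C$, and of $B^{\mathsf O}_C$. Truth implies membership because no point is defective. By another induction, using Lemma 7(2), the truth of any $\sigma$-formula at $(t,m)$ depends only on $m$.

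Let $t_1,t_2$ witness that $m$ is an obstacle. An interpolant would be true at $(t_1,m)$, hence at $(t_2,m)$. This would give $\psi\in t_2$, a contradiction. ⊠

**Lemma 9.** *If $\varphi\to\psi$ has no interpolant, then some good set contains an obstacle.*

*Proof.* Let $w,w'$ range over states of saturated systems. Put
$$t(w)=\{\chi\in\Sigma\mid w\Vdash\chi\},\qquad m(w)=\{t(w')\mid w'\equiv_\sigma w\},\qquad h(w)=(t(w),m(w)).$$
Let $\mathfrak M$ consist of all mosaics $m(w)$. It contains an obstacle by Lemma 1, and each of its points has the form $h(w)$.

By Lemma 2, $w\sim_C v$ implies $h(w)\approx_C h(v)$, and $w\to u$ implies $h(w)\to h(u)$. So $h$ maps $\mathrm{Out}^{\mathsf O}(w,s)$ into $R^{\mathsf O}_C(h(w))$ for every profile $s$ of $C$. It also follows that no point has a defect of the first kind.

We claim that for each $X\in G^{\mathsf O}_C(h(w))$, some profile $s$ of $C$ satisfies $h(\mathrm{Out}^{\mathsf O}(w,s))\subseteq X$. Follow the recursion of Definition 8, for all $w$ at once.

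- In clause 1, take any profile, or a witness for $\mathsf O_C\chi$.
- In clause 2, take the union of the profiles for $X_1$ and $X_2$.
- In clause 3, keep the same profile.
- Finally, let $X=R^{\mathsf O}_C(h(w))\cap X_0^\sharp$, where $X_0\in B^{\mathsf O}_C(h(w'))$ and $w'\equiv_\sigma w$. Take the profile for $X_0$ at $w'$ and transfer it to $w$ by Lemma 2(2). Equivalent states have the same mosaic, so $h$ maps the outcomes of the new profile into $X_0^\sharp$.

This proves the claim. Hence $X$ is nonempty, and $X\subseteq[\chi]$ implies $w\Vdash\mathsf O_C\chi$. So no point has a defect of the second kind. ⊠

**Theorem 2.** *For each fixed nonempty finite $\mathcal A$, the following problems for $\Phi$ are 2EXPTIME-complete.*

1. *Given $\varphi$ and $\psi$, does $\varphi\to\psi$ have an interpolant?*
2. *Given $\gamma$, $p$, and $\sigma$, does $\gamma$ define $p$ explicitly from $\sigma$?*

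*Hardness holds already for valid implications and for implicit definitions, respectively, that mention only the coalitions $\{a\}$ and $\varnothing$.*

*Proof.* Problem 2 reduces to problem 1 by (1). Hardness follows from Lemmas 3–6, since 2EXPTIME is closed under complement.

For the upper bound, start with all mosaics and repeatedly delete a mosaic that has a defective point. To see that this is correct, suppose that $\mathfrak M\subseteq\mathfrak M'$ and $x$ is a point of $\mathfrak M$. All operations in Definition 8 are monotone. By induction, each member of $G^{\mathsf O}_C(x)$ computed in $\mathfrak M'$ includes a member computed in $\mathfrak M$. So if $x$ is defective in $\mathfrak M'$, it is defective in $\mathfrak M$.

The procedure therefore never deletes a member of a good set, and it ends with the greatest good set. By Lemmas 8 and 9, an interpolant exists exactly when no obstacle survives.

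For input length $n$ there are at most $2^{2^n}$ mosaics. The recursion in Definition 8 has bounded depth, so each family has $2^{O(n)}$ members. The total time is $2^{2^{O(n)}}$. ⊠

Restricted to one-element mosaics, the same procedure decides the validity of $\varphi\to\psi$ in exponential time. Indeed, by the proof of Lemma 8, a surviving obstacle refutes the implication. For the converse, repeat the proof of Lemma 9 with $m(w)=\{t(w)\}$, so that $X^\sharp=X$.

## 8 Languages with Interpolation

Let $\mathcal L$ be a bimodal fragment or $\Phi^+$. Let $\varphi,\psi\in\mathcal L$ have common variables $\sigma$, and let $T_1,T_2$ be saturated systems with vote sets $V_1,V_2$. We combine them into one system.

Let $Z$ be the set of pairs $(w_1,w_2)$ of states of $T_1$ and $T_2$ with $w_1\equiv_\sigma w_2$ in $\mathcal L$. At such a pair, read the variables of $\varphi$ from $w_1$ and all other variables from $w_2$. Let $V$ be the disjoint union of $V_1$, $V_2$, and $\{*\}$. For a profile $s$ over $V$, let $s_i$ be its restriction to the agents who vote in $V_i$. For $z=(w_1,w_2)\in Z$, put
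$$P^{\mathsf O}(z,s)=Z\cap\big(\mathrm{Out}^{\mathsf O}(w_1,s_1)\times\mathrm{Out}^{\mathsf O}(w_2,s_2)\big).$$
This set can only shrink when $s$ is extended. It does not change if all added votes are $*$.

**Lemma 10.** *Suppose that $\mathcal L$ has $\mathsf O$. For each $z=(w_1,w_2)\in Z$ and $s\in V^C$ there is $s'\in V_1^C$ such that every state of $\mathrm{Out}^{\mathsf O}(w_1,s')$ is the first component of a pair in $P^{\mathsf O}(z,s)$. In particular, $P^{\mathsf O}(z,s)\ne\varnothing$.*

*Proof.* Transfer $s_2$ from $w_2$ to $w_1$ by Lemma 2(2), obtaining a profile $s_2'$ over $V_1$. Let $s'$ be any extension of $s_1\cup s_2'$ to $C$. Each outcome of $s'$ is an outcome of both $s_1$ and $s_2'$. So it is equivalent to an outcome of $s_2$ at $w_2$. ⊠

**Theorem 3.** *Each bimodal fragment of $\Phi$ has interpolation, and so does $\Phi^+$.*

*Proof.* We build a system whose states include $Z$, in which $(w_1,w_2)$ agrees with $w_1$ on all $\mathcal L$-formulae in the variables of $\varphi$. By symmetry, it agrees with $w_2$ on those in the variables of $\psi$. Lemma 1 then shows that an implication without an interpolant is not valid. In each construction below, next states exist by Lemma 10.

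*The fragment with $\mathsf K$ and $\mathsf O$.* The states are $Z$, with componentwise indistinguishability. A full profile $s$ leads from $z$ to the members of $P^{\mathsf O}(z,s)$. For every profile $s\in V^C$,
$$\mathrm{Out}^{\mathsf O}(z,s)=P^{\mathsf O}(z,s).\tag{2}$$
Indeed, completing $s$ by votes $*$ shows that $z\to_s z'$ exactly when $z'\in P^{\mathsf O}(z,s)$. For $\mathsf O=\mathsf H$, note also that $P^{\mathsf H}(z,s)$ depends only on the $\sim_C$-class of $z$.

The agreement of $z$ with $w_1$ now follows by induction on formulae. The case of $\mathsf K$ is Lemma 2(1). By (2), a witness for $\mathsf O_C\chi$ at $w_1$ is also a witness at $z$. By (2) and Lemma 10, a witness at $z$ yields one at $w_1$.

*The fragment with $\mathsf S$ and $\mathsf H$.* Add to $Z$ a state $(z,B)$, with an arbitrary valuation, for each $z\in Z$ and each coalition $B$. The classes of agent $b$ are the sets $\{z\}\cup\{(z,B)\mid b\in B\}$, and the remaining states form singletons. A full profile $s$ leads from $z$ to the members of $P^{\mathsf S}(z,s)$, and from $(z,B)$ to the members of $P^{\mathsf H}(z,s|_B)$.

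Equation (2) holds for $\mathsf S$ as before. For $\mathsf H$ and $C\ne\varnothing$, the class of $z$ consists of $z$ and the states $(z,B)$ with $B\supseteq C$. Their outcomes under $s$ lie in $P^{\mathsf H}(z,s)$, and state $(z,C)$ attains this whole set. For $C=\varnothing$, the set $P^{\mathsf H}(z,s)$ does not depend on $z$, contains the targets of all transitions, and is attained from $(z,\varnothing)$. So (2) holds for both modalities. All outcomes lie in $Z$, so the previous induction applies to the states in $Z$.

*Language $\Phi^+$.* Use the first construction with $\mathsf O=\mathsf S$. Only the case of $\mathsf H^D_C$ remains, since it subsumes $\mathsf H_C$. A witness at $w_1$ is also a witness at $z=(w_1,w_2)$, by projection to the first component.

Conversely, let $s\in V^D$ be a witness at $z$. Transfer $s_2$ to a profile $s_2'$ over $V_1$ by Lemma 2(3), with the same coalition $C$. Extend $s_1\cup s_2'$ to $s'\in V_1^D$. If $w_1\sim_C v_1\to_{s'}u_1$, then there are $v_2\equiv_\sigma v_1$ and $u_2\equiv_\sigma u_1$ with $w_2\sim_C v_2\to_{s_2}u_2$. Hence
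$$z\sim_C(v_1,v_2)\to_s(u_1,u_2).$$
By the induction hypothesis, $v_1\Vdash\alpha_i$ implies $u_1\Vdash\beta_i$. So $s'$ is a witness at $w_1$. ⊠

## 9 Extensions of the Language

An *$n$-ary modality* $\nabla$ assigns to each frame $F$ an $n$-ary operation $\nabla^F$ on its sets of states. An *extension* of $\Phi$ adds any family of modalities to the grammar. They need not be first-order definable or computable.

**Definition 10.** A *cover* from $F$ to $F'$ is a pair of surjections $f\colon W\to W'$ and $g\colon V\to V'$ such that, for all states $w$, coalitions $C$, and full profiles $s$,

1. $f$ maps the $\sim_C$-class of $w$ onto the $\sim_C$-class of $f(w)$;
2. $f$ maps $\mathrm{Out}^{\mathsf S}(w,s)$ onto $\mathrm{Out}^{\mathsf S}(f(w),g\circ s)$.

A modality is *duplication-invariant* if, for all covers,
$$\nabla^F(f^{-1}X_1,\dots,f^{-1}X_n)=f^{-1}\nabla^{F'}(X_1,\dots,X_n).$$

**Definition 11.** Frame $F^*$ is obtained from $F$ by adding a new vote $*$, called abstention. A full profile $s$ leads from $w$ to $u$ in $F^*$ if $w\to_{s^\circ}u$ in $F$, where $s^\circ$ is the restriction of $s$ to the agents who do not abstain. A modality *ignores abstention* if $\nabla^{F^*}=\nabla^F$ for all $F$.

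All modalities of $\Phi^+$ have both properties. For covers, this is because condition 2 extends to partial profiles, as $g$ is onto. For abstention, it is because profiles without $*$ keep their transitions, while replacing $*$ by an old vote can only remove transitions.

**Lemma 11.** *Let $\mathcal L$ be an extension of $\Phi$ by duplication-invariant modalities that has interpolation. Let $D\subseteq C$, and suppose that either $D=C$ or all modalities of $\mathcal L$ ignore abstention. Then for all $\alpha_i,\beta_i\in\mathcal L$, the statement*
$$\eta=\mathsf H^D_C(\alpha_1,\beta_1;\dots;\alpha_n,\beta_n)$$
*is equivalent to a formula of $\mathcal L$.*

*Proof.* With fresh variables $r,r',p_1,\dots,p_n$, put
$$\varphi=\mathsf H_D r\wedge\mathsf K_C\bigwedge_i\big(\alpha_i\to\Box(r\to\beta_i)\big),$$
$$\psi=\Big(\mathsf H_{C\setminus D}\,r'\wedge\mathsf K_C\bigwedge_i(\neg\alpha_i\to\Box\neg p_i)\Big)\to\mathsf H_C\Big(r'\wedge\bigwedge_i(p_i\to\beta_i)\Big).$$
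Formula $\varphi$ implies $\eta$, by the profile that achieves $r$. Statement $\eta$ implies $\psi$, by combining its witness with the profile that achieves $r'$. So $\varphi\to\psi$ has an interpolant $\theta\in\mathcal L$, and $\theta$ contains none of the fresh variables. We show that $\theta$ is equivalent to $\eta$.

Take a state $w$ of a system with frame $F$. Let $F_0=F$ if $D=C$, and $F_0=F^*$ otherwise. Let $U$ be the vote set of $F_0$. Define a frame $\hat F$ that records the last transition:

- its states are the triples in $W\times U^{\mathcal A}\times W$;
- two triples are indistinguishable to an agent when their last components are;
- a full profile $s$ leads from a triple ending in $v$ to the triples $(v,s,u)$ with $v\to_s u$ in $F_0$.

The projection to the last component, with the identity on votes, is a cover from $\hat F$ to $F_0$. Lift the valuation along it, and choose a triple $\hat w$ ending in $w$. However we reinterpret the fresh variables, each of $\theta,\alpha_i,\beta_i$ holds at a triple exactly when it holds at its last component in the original system.

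Suppose that $w\Vdash\eta$, with witness $s$. Make $r$ true exactly at the triples whose middle component extends $s$. Then $\hat w\Vdash\varphi$. Hence $\hat w\Vdash\theta$, and so $w\Vdash\theta$.

Conversely, suppose that $w\Vdash\theta$. Make $p_i$ true at $(v,s,u)$ exactly when $v\Vdash\alpha_i$. Make $r'$ true there exactly when all agents of $C\setminus D$ abstain in $s$; if $D=C$, then $r'$ is true everywhere. Both $\psi$ and its antecedent hold at $\hat w$. So its consequent has a witness $s\in U^C$. Since $s$ has an outcome and achieves $r'$, all agents of $C\setminus D$ abstain in $s$.

Obtain $s'\in V^D$ from $s|_D$ by replacing any abstentions with old votes. Let $w\sim_C v\to_{s'}u$ in $F$, with $v\Vdash\alpha_i$. Then $v\to_{s''}u$ in $F_0$ for some full extension $s''$ of $s$. The triple $(v,s'',u)$ belongs to $\mathrm{Out}^{\mathsf H}(\hat w,s)$ and satisfies $p_i$. Hence it satisfies $\beta_i$, and so does $u$. Thus $s'$ witnesses $\eta$ at $w$. ⊠

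**Theorem 4.** *Among the extensions of $\Phi$ by duplication-invariant modalities that ignore abstention, $\Phi^+$ is the least expressive one with interpolation.*

*Proof.* Language $\Phi^+$ is such an extension, and it has interpolation by Theorem 3. By Lemma 11 and induction on formulae, any other such extension with interpolation expresses every formula of $\Phi^+$. ⊠

The last theorem needs no assumption about abstention.

**Theorem 5.** *No extension of $\Phi$ by duplication-invariant modalities of bounded arity has interpolation. In particular, no extension by finitely many duplication-invariant modalities has it.*

*Proof.* Let all modalities of the extension $\mathcal L$ have arity at most $k\ge1$, and put $n=2^k+1$. We define two frames on the states $v_1,\dots,v_n,u_1,\dots,u_n$. In both, no agent distinguishes any two states, only the vote of $a$ counts, and each $u_l$ leads to itself under every vote.

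The votes of $F_1$ are the pairs $(i,j)$ with $1\le i,j\le n$ and $i\ne j$. Vote $(i,j)$ leads from $v_i$ to $u_j$, and from every other $v_l$ to $u_l$. Frame $F_2$ has one more vote $e$, which leads from every $v_l$ to $u_l$.

Take any $k$ sets of states. There are $i\ne j$ such that $u_i$ and $u_j$ belong to the same ones among these sets. Let $F'$ be $F_1$ with $u_i$ and $u_j$ merged, and let $f$ be the merging map. Together with the identity on votes, $f$ is a cover from $F_1$ to $F'$. It is also a cover from $F_2$ to $F'$ if we send $e$ to $(i,j)$. The given sets are preimages under $f$. Hence every modality of $\mathcal L$ is the same operation in $F_1$ as in $F_2$.

It follows that, under any one valuation, every formula of $\mathcal L$ has the same truth set in the two frames. Make $q_l$ true exactly at $v_l$ and $u_l$. Then
$$\mathsf H^{\{a\}}_{\{a\}}(q_1,q_1;\dots;q_n,q_n)$$
is true everywhere in $F_2$, by vote $e$, and false everywhere in $F_1$. So it is not expressible in $\mathcal L$. By Lemma 11 with $D=C=\{a\}$, language $\mathcal L$ does not have interpolation. ⊠

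## 10 Conclusion

Knowledge, strategies, and know-how together can determine abilities that they cannot express. Recognizing when an interpolant exists takes doubly exponential time, and no duplication-invariant repair of bounded arity is possible. Under the two invariance conditions of Section 9, the least repair combines the incognito members proposed by Naumov and Tao with lists of conditional goals.

We leave two questions open: the size of the shortest interpolant when one exists, and the exact complexity of explicit definability when all variables other than the defined one may be used.

## References

[1] A. Artale, J. C. Jung, A. Mazzullo, A. Ozaki, and F. Wolter. Living without Beth and Craig: definitions and interpolants in description and modal logics with nominals and role inclusions. *ACM Transactions on Computational Logic* 24(4), 2023. arXiv:2007.02736.

[2] B. ten Cate. Interpolation for extended modal languages. *Journal of Symbolic Logic* 70(1):223–234, 2005.

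[3] B. ten Cate and J. Comer. Craig interpolation for decidable first-order fragments. *FoSSaCS*, 2024. Extended version: arXiv:2310.08689.

[4] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28(1):114–133, 1981.

[5] C. C. Chang and H. J. Keisler. *Model Theory*. Third edition, North-Holland, 1990.

[6] J. C. Jung and F. Wolter. Living without Beth and Craig: definitions and interpolants in the guarded and two-variable fragments. *LICS*, 2021.

[7] M. Marx. *Algebraic Relativization and Arrow Logic*. PhD thesis, University of Amsterdam, 1995.

[8] R. Murai, S. Liu, and K. Sano. Analytic cut in epistemic logics with distributed knowledge. arXiv:2606.31886, 2026.

[9] P. Naumov and J. Tao. Together we know how to achieve: an epistemic logic of know-how (extended abstract). *TARK 2017*, EPTCS 251:441–453.

[10] P. Naumov and J. Tao. Together we know how to achieve: an epistemic logic of know-how. *Artificial Intelligence* 262:279–300, 2018. arXiv:1705.09349.

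[11] P. Naumov and J. Tao. Second-order know-how strategies. *AAMAS*, 2018.

[12] D. Pattinson and L. Schröder. Cut elimination in coalgebraic logics. *Information and Computation* 208(12):1447–1468, 2010.

[13] M. Pauly. A modal logic for coalitional power in games. *Journal of Logic and Computation* 12(1):149–166, 2002.

[14] Y. Wang. A logic of goal-directed knowing how. *Synthese* 195(10):4419–4439, 2018.
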